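# Model collapse in the iterated model-based bootstrap for Cox models

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-based bootstrap for Cox regression simulates event times from the fitted coefficients and the Breslow estimator. Because this estimator is a step function, the simulated data contain ties. We ask for how long the fitted model reproduces itself when simulation and refitting are repeated. For sample size $n$ and a nonzero effect, the coefficients stay consistent through $m$ generations if and only if $m=o(n^{1/2})$ under Breslow's treatment of ties, $m=o(n^{2/3})$ under Efron's, and $m=o(n)$ when the baseline estimator is interpolated linearly. Under the two tie rules, Wald intervals that account for the accumulated simulation variance fail earlier, at $n^{1/3}$ and $n^{3/5}$ generations. At the scales $n^{1/2}$ and $n^{2/3}$ the fit follows a deterministic nonlinear flow, which we identify. For one covariate, for elliptical designs, and for small effects in any design, this flow drives all hazard ratios to one exponentially fast. Under Breslow's rule the events disappear as well, whereas under Efron's rule they persist.

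**Keywords:** Bootstrap iteration; Branching diffusion; Cox regression; Model collapse; Tied event times.

## 1 Introduction

A fitted Cox model (Cox, 1972) can be used to generate survival data. Hjort (1985) based a bootstrap on this idea, and related procedures were studied by Burr (1994) and Pierce and Bellio (2015). Schemet, Groll and Friedrich-Welz (2026) apply it after Lasso selection. They hold the selected variables fixed, draw event times by inverting the stepwise Breslow estimator, and draw censoring times from a Kaplan–Meier estimator. They prove first-order validity under selection consistency.

Their generator is discrete, so it lies outside the continuous-time model that is fitted to its output. This is invisible at first order after one round. We ask what happens when the refitted model becomes the next generator. Chains of this kind underlie the iterated bootstrap (Hall and Martin, 1988; Koltchinskii and Zhilova, 2021). They also arise when models are trained on synthetic data, where their degeneration is called model collapse (Shumailov et al., 2024).

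For regular parametric models and a fixed number $m$ of generations, iteration multiplies the asymptotic variance by $m+1$ (Awan and Cai, 2020; Dey and Donoho, 2024). Suresh, Thangaraj and Khandavally (2024) obtain collapse times of order $n$ in Bernoulli, Poisson and Gaussian models, and describe how a discrete distribution loses its atoms. Xu, He and Cheng (2025) show that estimation bias accelerates collapse in parametric families. Barzilai and Shamir (2025) construct families in which maximum likelihood collapses arbitrarily fast. We know of no corresponding result for a semiparametric survival model.

Ties have been studied for a single fit. The approximation of Breslow (1974) attenuates coefficients, and that of Efron (1977) is more accurate (Hertz-Picciotto and Rockhill, 1997). McKeague and Zhang (1996) derive the asymptotic bias for data grouped on a shrinking grid, and Baer (2026) treats efficient estimation with ties. In that work the tie structure is given. Here the estimation procedure creates it, and it interacts with the estimates.

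The mechanism can be described informally. The number of events at each original event time behaves like a critical branching process. After $g$ generations a typical event therefore belongs to a hazard jump of order $g/n$. The next fit has a bias of order $(g/n)^{r-1}$, where $r=2$ for Breslow's rule and $r=3$ for Efron's. The accumulated bias $m^r/n^{r-1}$ first overtakes the simulation noise $(m/n)^{1/2}$ and then reaches order one. We prove the resulting thresholds:

| Procedure | Drift is comparable to noise at | Consistency is lost at |
|---|---|---|
| Step function, Breslow's rule | $m\asymp n^{1/3}$ | $m\asymp n^{1/2}$ |
| Step function, Efron's rule | $m\asymp n^{3/5}$ | $m\asymp n^{2/3}$ |
| Linear interpolation | no $m=o(n)$ | $m\asymp n$ |

All three procedures give the same coefficient estimate on the original data, and their baseline estimates differ by $O_p(1/n)$.

Section 2 defines the procedures and Section 3 states the results. Section 4 evaluates the constants in an example, and Section 5 discusses limitations. Complete proofs are in Supporting Information A, which follows the main text.

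## 2 Methods

### 2.1 Cox regression with tied event times

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed covariates. A *state* $\theta=(\beta,\Lambda,G)$ generates mutually independent event and censoring times with

$$
\mathbb P(T_i>t)=\exp\{-\Lambda(t)e^{x_i^\top\beta}\},\qquad \mathbb P(C_i\ge t)=G(t).
$$

On a finite interval $[0,\tau]$ we observe $Y_i(t)=\mathbb 1(T_i\wedge C_i\ge t)$ and $N_i(t)=\mathbb 1(T_i\le t\wedge C_i)$. The original data come from $\theta^\circ=(\beta^\circ,\Lambda^\circ,G^\circ)$.

For an event time $t_k$ with $d_k$ events, put

$$
S_k(b)=\frac1n\sum_iY_i(t_k)e^{x_i^\top b},\qquad D_k(b)=\frac1n\sum_i\Delta N_i(t_k)e^{x_i^\top b}.
$$

Let $\epsilon_{kl}=0$ for Breslow's rule ($r=2$) and $\epsilon_{kl}=l/d_k$ for Efron's rule ($r=3$). The coefficient estimate maximizes

$$
\ell(b)=\frac1n\sum_k\Big[\sum_i\Delta N_i(t_k)x_i^\top b-\sum_{l=0}^{d_k-1}\log\{S_k(b)-\epsilon_{kl}D_k(b)\}\Big].\tag{1}
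$$

The matching baseline estimate (Therneau and Grambsch, 2000) has jumps

$$
\hat a_k(b)=\frac1n\sum_{l=0}^{d_k-1}\frac1{S_k(b)-\epsilon_{kl}D_k(b)},\tag{2}
$$

evaluated at the maximizer. For $r=2$ this is the usual Breslow estimator.

### 2.2 The iterated model-based bootstrap

**Algorithm 1.**

1. Fit $\theta_0=(\beta_0,\Lambda_0,G_0)$ to the original data, using (1), (2) and the Kaplan–Meier estimator of the censoring distribution.
2. For $g=0,1,\dots$:
   - (a) Generate a sample from $\theta_g$ at the same covariates.
   - (b) Fit $\theta_{g+1}$ to this sample alone, as in step 1.

The two tie rules define the *Breslow chain* and the *Efron chain*. In the *interpolated chain*, every baseline estimate is interpolated linearly between the origin and its values at successive event times, and is constant after the last one. This is the piecewise constant hazard of Breslow (1974), and it produces no tied events. If (1) has no unique maximizer, any convention may be used. In all three chains, event times almost surely differ from censoring times.

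One pass through step 2 gives a bootstrap replicate of Schemet et al. (2026). They assume that the Lasso selects the true active set with probability tending to one. Under that assumption, and for an active set of fixed size, all results below hold after selection, with $x_i$ denoting the active covariates.

### 2.3 Confidence intervals

For a state $\theta$ and a covariate distribution $\mu$, write $w=e^{x^\top\beta}$. Let $E_t$ denote expectation under the probability measure proportional to $we^{-w\Lambda(t-)}\mu(dx)$, and define

$$
s(t)=G(t)\int we^{-w\Lambda(t-)}d\mu,\quad \bar x(t)=E_tx,\quad V(t)=\operatorname{Var}_t x,\quad I=\int_0^\tau sV\,d\Lambda .
$$

A subscript $g$ means evaluation at $\theta_g$ and the empirical covariate distribution $\mu_n$. An analyst who knows the generation $m$ would report

$$
\mathrm{CI}_{m,j}=\beta_{m,j}\pm z\,\{(m+1)(I_m^{-1})_{jj}/n\}^{1/2},
$$

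where $z$ is a standard normal quantile.

## 3 Theoretical results

We assume the following throughout.

**(C1)** The dimension $p$ is fixed, $|x_i|\le K$, and $\mu_n$ converges weakly to a distribution $\mu$ with positive definite covariance matrix.

**(C2)** $\Lambda^\circ$ and $G^\circ$ are continuous on $[0,\tau]$, with $\Lambda^\circ(0)=0<\Lambda^\circ(\tau)<\infty$ and $G^\circ(\tau)>0$.

A superscript $\circ$ means evaluation at $\theta^\circ$ and $\mu$. The tie rule enters through

$$
h_t(x)=\begin{cases}w/2,&r=2,\\ w(w-E_tw)/12,&r=3,\end{cases}\qquad \kappa(t)=E_th_t\ge0,\qquad \chi(t)=\operatorname{Cov}_t(x,h_t).
$$

For $m=m_n$, set $\gamma_n=m^r/n^{r-1}$.

### 3.1 Drift and coverage below the critical scale

**Theorem 3.1 (Drift and fluctuations).** *Let $m\to\infty$. In the Breslow and Efron chains, if $m=o(n^{1-1/r})$, then $I_m\to_pI^\circ$ and*

$$
\beta_m-\beta^\circ=\sqrt{\frac mn}\,\mathcal N_n-\frac{m^r}{n^{r-1}}\{\mathfrak b_r+o_p(1)\},\qquad \mathcal N_n\Rightarrow N\big(0,(I^\circ)^{-1}\big),\tag{3}
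$$

*where*

$$
\mathfrak b_2=\tfrac14(I^\circ)^{-1}\{\bar x^\circ(0)-\bar x^\circ(\tau)\},\qquad \mathfrak b_3=\tfrac12(I^\circ)^{-1}\int_0^\tau\frac{\chi^\circ}{s^\circ}\,d\Lambda^\circ .
$$

*If $\beta^\circ\ne0$, then $\beta^{\circ\top}I^\circ\mathfrak b_r>0$. In the interpolated chain, for every $m=o(n)$, we have $I_m\to_pI^\circ$ and (3) holds without the drift term.*

*Proof sketch.* Each refit contributes a martingale increment and a bias that is a weighted sum of the $r$th powers of the hazard jumps. Theorem 3.2 and its proof give the limit of this sum. The full proof is in A.2 and A.6. ∎

Put $\sigma_j^2=\{(I^\circ)^{-1}\}_{jj}$. If $m^{r-1/2}/n^{r-3/2}\to a<\infty$, then (3) gives

$$
\mathbb P(\beta_j^\circ\in\mathrm{CI}_{m,j})\to\Phi(z+a\mathfrak b_{r,j}/\sigma_j)-\Phi(-z+a\mathfrak b_{r,j}/\sigma_j).\tag{4}
$$

Suppose that $\mathfrak b_{r,j}\neq0$. Within the range of the theorem, coverage is asymptotically nominal exactly when $m=o(n^{1/3})$ for Breslow's rule and $m=o(n^{3/5})$ for Efron's rule. It tends to zero when $m$ is of larger order.

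### 3.2 The critical scale

When $\gamma_n$ does not vanish, the tie bias also changes the jump sizes that cause it. For $\gamma\ge0$, the following system describes this feedback in generation time $u=g/m$.

The unknowns are $\beta(u)$ and continuous nonnegative functions $\lambda(u,t)$ and $q(u,t)$. Put

$$
\Lambda(u,t)=\int_0^t\lambda(u,\cdot)\,d\Lambda^\circ,\qquad \theta(u)=(\beta(u),\Lambda(u,\cdot),G^\circ),
$$

and evaluate $s,\bar x,\kappa,\chi,I$ at $\theta(u)$ and $\mu$. The coefficient satisfies

$$
\dot\beta(u)=-\gamma I^{-1}\int_0^\tau s\chi q\,d\Lambda^\circ,\qquad\beta(0)=\beta^\circ.\tag{5}
$$

Let $\Gamma(u,t,\xi)=\gamma\kappa\xi^{r-1}+\bar x^\top\dot\beta$, and let $W$ be a Brownian motion in $\mathbb R^4$. For each $t$, solve

$$
dR_u=(4s)^{-1/2}dW_u-\tfrac12\Gamma(u,t,|R_u|^2)R_u\,du,\qquad R_0=0.\tag{6}
$$

With $\xi_u=|R_u|^2$ and $Z_u=\exp\{-\int_0^u\Gamma(u',t,\xi_{u'})du'\}$, the system is closed by

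$$
\lambda(u,t)=\mathbb EZ_u,\qquad q(u,t)=\mathbb E(Z_u\xi_u^{r-1}).\tag{7}
$$

Here $\xi_u$ represents the rescaled size of a hazard jump sampled in proportion to its size. The ingredients are classical: the branching diffusion of Feller (1951), its logistic version (Lambert, 2005), and the relation between size-biasing and the four-dimensional Bessel process (Pitman and Yor, 1982). The coupling through the Cox fit is specific to this problem.

**Theorem 3.2 (Limit flow).** *System (5)–(7) has a unique maximal solution on an interval $[0,u^*)$ with $u^*>0$. If $m\ge n^{1/10}$ and $\gamma_n\to\gamma\in[0,\infty)$, then for every $\bar u<u^*$ the Breslow and Efron chains satisfy*

$$
\max_{g\le m\bar u}\Big\{|\beta_g-\beta(g/m)|+\|\Lambda_g-\Lambda(g/m,\cdot)\|_\infty+\|G_g-G^\circ\|_\infty\Big\}\to_p0 .
$$

*Proof sketch.* We expand one refit, exclude unusually large jumps, and compare the distribution of jump sizes with (6) through its backward equation. The full proof is in A.3–A.5. ∎

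### 3.3 Thresholds and collapse

**Theorem 3.3 (Sharp thresholds).** *Let $\beta^\circ\ne0$. Then $\max_{g\le m}|\beta_g-\beta^\circ|\to_p0$ if and only if*

- *$m=o(n^{1/2})$ in the Breslow chain,*
- *$m=o(n^{2/3})$ in the Efron chain,*
- *$m=o(n)$ in the interpolated chain.*

*Proof sketch.* The solution $\beta(u)$ is constant for $\gamma=0$ and starts to move immediately for $\gamma>0$. The interpolated chain behaves like a random walk. The full proof is in A.2 and A.6. ∎

To determine where the flow ends, we impose one of two further conditions.

**(C3)** Under $\mu$, $\mathbb E(x\mid x^\top\beta^\circ)$ is affine in $x^\top\beta^\circ$. This holds for $p=1$ and for elliptical $\mu$.

**(C4)** $|\beta^\circ|\le\delta$, for a sufficiently small $\delta>0$ depending on $\mu$, $K$, $\Lambda^\circ(\tau)$ and $G^\circ(\tau)$.

**Theorem 3.4 (Collapse).** *Let $\gamma=1$ and assume (C3) or (C4). Then $u^*=\infty$, and there are $c,C>0$ such that $|\beta(u)|\le Ce^{-cu}$. Under Breslow's rule, $\Lambda(u,\tau)\le Ce^{-cu}$. Under Efron's rule, $\Lambda(u,\tau)$ has a finite positive limit.*

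*Proof sketch.* The coefficient contracts at a rate comparable to the mean of $\xi^{r-1}$. Branching keeps the time average of this mean away from zero. The full proof is in A.7. ∎

The rules differ because $\kappa$ stays positive at $\beta=0$ under Breslow's rule and vanishes there under Efron's. The Efron chain thus continues to produce a positive fraction of events after the covariate effects have faded.

## 4 Illustrative example

Consider two groups of equal size, with $x\in\{0,1\}$ and hazard ratio 2. Let censoring occur only at $\tau$, with $\Lambda^\circ(\tau)=\log4$. Writing $y=e^{-\Lambda^\circ(t)}$, we have $s^\circ=y(1+2y)/2$ and $\bar x^\circ=2y/(1+2y)$. Integration gives

$$
I^\circ=\frac38-\frac{\log2}4\approx0.202,\qquad \mathfrak b_2=\frac1{12I^\circ}\approx0.413,\qquad \mathfrak b_3=\frac{2\log2-88/81}{6I^\circ}\approx0.248 .
$$

Asymptotically, the drift equals one standard deviation at $m\approx3.1\,n^{1/3}$ under Breslow's rule and at $m\approx2.4\,n^{3/5}$ under Efron's. By (4), a nominal 90% interval then has limiting coverage of about 74%. Condition (C3) holds, so both limit flows take the hazard ratio from 2 to 1.

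## 5 Discussion

The treatment of ties does not affect the first-order validity of a single model-based bootstrap, but it determines how long the fitted model survives iteration. Linear interpolation restores the order $n$ familiar from parametric models at almost no computational cost.

The results assume bounded covariates of fixed dimension, covariate-independent censoring, and a variable set that is not reselected. They are asymptotic, and no simulation study is reported. Theorems 3.1–3.3 hold for every design satisfying (C1). Convergence of the flow to $\beta=0$ is proved only under (C3) or (C4), and remains open for large effects in arbitrary multivariate designs.

## Supporting Information A: Proofs

### A.1 Preliminaries

Let $\Theta_L$ be the set of states with $|\beta|\le L$, $1/L\le\Lambda(\tau)\le L$ and $G(\tau)\ge1/L$, in which $\Lambda$ and $G$ have no common jumps. Constants $c,C>0$ may change from line to line and are uniform over $\Theta_L$. A superscript $+$ denotes the next fitted state. Single-generation calculations use $\mu_n$.

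**Regularity.** On $\Theta_L$ and for large $n$, the function $s$ and the eigenvalues of $V$ and $I$ lie in $[c,C]$. The quantities $s,\bar x,V,\kappa,\chi$ are Lipschitz functions of $(\beta,\Lambda(t-),G(t))$, so they have bounded variation in $t$. Integration by parts shows that $I$ is Lipschitz in $\theta$ for the supremum norm. Replacing $\mu_n$ by $\mu$ changes all of them by $o(1)$, uniformly.

**Signs.** For bounded $\beta$ and $\Lambda(t-)$,

$$
\beta^\top\chi\ge c|\beta|^2,\qquad|\chi|\le C|\beta|,\qquad \kappa\ge c\ \ (r=2),\qquad \kappa\le C|\beta|^2\ \ (r=3).\tag{A1}
$$

Only the first inequality needs an argument. Put $\eta=x^\top\beta$ and $\bar w=E_tw$. For $r=2$, use $\operatorname{Cov}_t(\eta,e^\eta)\ge c\operatorname{Var}_t\eta$. For $r=3$,

$$
12\beta^\top\chi=E_t\{w(\eta-\log\bar w)(w-\bar w)\}+(\log\bar w-E_t\eta)\operatorname{Var}_tw .
$$

The first term is at least $c\operatorname{Var}_t\eta$, and the second is nonnegative by Jensen's inequality.

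**The maximizer.** Each $S_k-\epsilon_{kl}D_k$ is a nonnegative combination of the exponentials $e^{x_i^\top b}$. Hence $\ell$ is concave and has bounded third derivatives. If $\nabla\ell(\beta)$ and $\nabla^2\ell(\beta)+I$ are sufficiently small, the maximizer is therefore unique and

$$
\beta^+-\beta=I^{-1}\nabla\ell(\beta)+O\big(|\nabla\ell(\beta)|^2+|\nabla\ell(\beta)|\,\|\nabla^2\ell(\beta)+I\|\big).\tag{A2}
$$

**Denominators.** Except with probability $Ce^{-cn}$, at least $cn$ individuals remain event-free and uncensored through $\tau$. All denominators in (1) and (2) are then bounded below for bounded $b$. Whenever a predictable integrand contains the reciprocal of a risk-set sum, we set it to zero if fewer than $cn$ individuals are at risk.

**Censoring.** The martingale representation of the Kaplan–Meier estimator (Andersen et al., 1993, Section IV.3) states that, while the risk set is nonempty,

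$$
\frac{G^+(t)}{G(t)}-1=-\int_{[0,t)}\frac{G^+(t')}{G(t'+)}\,\frac{dM^C(t')}{\sum_iY_i(t')},
$$

where $M^C$ is the censoring martingale. Thus $G^+(t)-G(t)$ has mean $O(e^{-cn})$ and second moment $O(1/n)$.

Suppose that $\sigma$ is a stopping time bounded by a deterministic $o(n)$, and that $\theta_g\in\Theta_L$ for $g<\sigma$. Doob's inequality controls $\max_{g\le\sigma}|G_g(t)-G^\circ(t)|$ for each $t$. By monotonicity and continuity of $G^\circ$,

$$
\max_{g\le\sigma}\|G_g-G^\circ\|_\infty\to_p0.\tag{A3}
$$

**Stochastic bounds.** Following Erdős, Knowles and Yau (2013), write $X=\tilde O(a)$ if $\mathbb P(|X|>n^\varepsilon a)=O(n^{-A})$ for all $\varepsilon,A>0$, uniformly over the states and indices concerned. Polynomially many such bounds hold simultaneously. Martingale differences $X_k=\tilde O(a_k)$ that are bounded by a power of $n$ satisfy $\sum_kX_k=\tilde O\{(\sum_ka_k^2)^{1/2}\}$, by Burkholder's inequality.

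We also use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $b$, and has predictable variation at most $v$, then its absolute maximum exceeds $y$ with probability at most $2\exp[-y^2/\{2(v+by)\}]$.

### A.2 The interpolated chain

**Lemma A.1.** *Let $\theta\in\Theta_L$ have continuous $\Lambda$. Outside an event of probability $O(n^{-A})$ for every $A$,*

$$
\beta^+-\beta=I^{-1}U+e,\qquad\Lambda^+(t)-\Lambda(t)=M(t)+e(t).
$$

*Here $U$ and $M(t)$ are centered and are $O(n^{-1/2})$ in every $L^k$. Moreover, $n\operatorname{Var}U=I+o(1)$ and $\mathbb E(|e|+|e(t)|)\le C/n$. This holds with or without interpolation.*

*Proof.* Let $S(t)$ and $\bar X(t)$ be the empirical risk-set sum and weighted covariate mean at $\beta$. Let $M_i$ be the event martingales, and let $\bar N,\bar M$ be averages over $i$.

The maximal inequality for empirical processes indexed by half-lines shows that $\bar N$ and the risk-set moments differ from their expectations by $O(n^{-1/2})$, in supremum norm and in every $L^k$. The score

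$$
U=\nabla\ell(\beta)=n^{-1}\sum_i\int(x_i-\bar X)\,dM_i
$$

is a martingale with the stated moments. Integration by parts gives $\nabla^2\ell(\beta)+I=O(n^{-1/2})$ in every $L^k$. Now (A2) gives the first expansion.

Taylor expansion of the Breslow estimator around $\beta$ gives

$$
\int_0^t\frac{d\bar N}{S}-(\beta^+-\beta)^\top\int_0^t\frac{\bar X}{S}\,d\bar N+O(|\beta^+-\beta|^2).
$$

This proves the second expansion, with $M(t)=\int_0^tS^{-1}d\bar M-(\int_0^t\bar x\,d\Lambda)^\top I^{-1}U$. There are no tied events, so all jumps are at most $C/n$. Interpolation therefore changes the estimate by at most $C/n$. ∎

Applied to $\theta^\circ$, the lemma gives $\beta_0-\beta^\circ=O_p(n^{-1/2})$ and $\|\Lambda_0-\Lambda^\circ\|_\infty\to_p0$ in all three chains. Also, all initial jumps are at most $C/n$ with probability tending to one.

*Proof of Theorems 3.1 and 3.3 for the interpolated chain.* Choose $L$ with $\theta^\circ\in\Theta_{L/2}$, and stop the chain when it leaves $\Theta_L$. Over $m=o(n)$ generations, the martingale sums in Lemma A.1 have maxima $O_p(\sqrt{m/n})$ and the remainders sum to $O_p(m/n)$. By monotonicity and (A3), the states are uniformly consistent, and stopping occurs with vanishing probability. Hence $I_g\to_pI^\circ$ uniformly. The martingale central limit theorem gives (3) without drift, with fourth moments supplying Lyapunov's condition.

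For the converse, fix a small $u>0$. Let $\sigma$ be the exit time truncated at $\lfloor un\rfloor$. The same bounds give $\mathbb P(\sigma<\lfloor un\rfloor)\le Cu+o(1)$. Thus $X=\sum_{g<\sigma}I_g^{-1}U_g$ satisfies $\mathbb E|X|^2\ge cu$ and $\mathbb E|X|^4\le Cu^2$. By the Paley–Zygmund inequality, $|X|\ge c\sqrt u$ with probability at least $c$. The remainders exceed $c\sqrt u/2$ with probability at most $C\sqrt u+o(1)$. So consistency fails by generation $un$, for every sufficiently small $u$. ∎

### A.3 One generation with ties

In A.3 and A.5, let $n^{1/10}\le m=O(n^{1-1/r})$. Put $\alpha=m/n$ and $\rho=n^{-1}+\alpha n^{-1/2}$. Then

$$
\alpha^r=O(n^{-1}),\qquad\alpha^{r-1}=\gamma_n/m=O(n^{-1/2}),\qquad m\rho=O(n^{-1/6}).
$$

Call $\theta\in\Theta_L$ *admissible* if $\Lambda$ is a step function with at most $n$ jumps $a_k$, located at $t_k$, and

$$
e^{-KL}/n\le a_k\le\alpha\log^4n .
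$$

By (2), the lower bound is automatic for fitted states in $\Theta_L$.

Let $\mathcal F_k$ be the history of the new sample just before $t_k$. Given $\mathcal F_k$, the variables

$$
\Delta M_{ik}=\Delta N_i(t_k)-Y_i(t_k)(1-e^{-w_ia_k})
$$

are independent and centered, with variances at most $Ca_k$.

**Lemma A.2.** *For an admissible state, write $\Delta=\beta^+-\beta$ and $\tilde a_k=\hat a_k(\beta)$. Then*

$$
\Delta=I^{-1}\Big\{U-\sum_ks(t_k)\chi(t_k)a_k^r\Big\}+\tilde O(\rho)=\tilde O(n^{-1/2}),\tag{A4}
$$

$$
\tilde a_k=a_k-\kappa(t_k)a_k^r+\zeta_k+\tilde O(a_k\rho),\tag{A5}
$$

$$
a_k^+=\tilde a_k\exp\{-\bar x(t_k)^\top\Delta+\tilde O(\rho)\}.\tag{A6}
$$

*The vector $U$ has the properties stated in Lemma A.1. Furthermore, $\zeta_k=n^{-1}\sum_iH_{ik}\Delta M_{ik}$ with bounded $\mathcal F_k$-measurable $H_{ik}$, and*

$$
\zeta_k=\tilde O(\sqrt{a_k/n}),\qquad\mathbb E(\zeta_k^2\mid\mathcal F_k)=\frac{a_k}{ns(t_k)}\{1+\tilde O(\alpha+n^{-1/2})\}.\tag{A7}
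$$

*Proof.* Fix $k$ and suppress it. Put $S=S_k(\beta)$, and let $\hat E$ be the mean with weights $Y_i(t_k)w_i/(nS)$. Define

$$
\bar X=\hat Ex,\qquad\hat\omega_j=\hat Ew^j,\qquad\hat\chi_j=\hat E\{(x-\bar X)w^j\}.
$$

By Hoeffding's inequality, $S$ and these moments are within $\tilde O(n^{-1/2})$ of $s(t_k)$ and the corresponding $E_{t_k}$-moments.

Let $P,Q,A,B$ be the values of $n^{-1}\sum_i\Delta N_i(t_k)f_i$ for $f_i=1$, $w_i$, $x_i-\bar X$ and $w_i(x_i-\bar X)$, respectively. Then $Q+|A|+|B|\le CP$. The jump $\tilde a$ and the contribution $F$ of $t_k$ to $\nabla\ell(\beta)$ are exactly

$$
\tilde a=\frac1n\sum_l\frac1{S-\epsilon_lQ},\qquad F=A+\frac1n\sum_l\frac{\epsilon_lB}{S-\epsilon_lQ}.
$$

For $r=2$, these are $P/S$ and $A$. For $r=3$, we have $n^{-1}\sum_l\epsilon_l^j=P/(j+1)+O(1/n)$ when $j\ge1$. Therefore

$$
\begin{aligned}
\tilde a&=\frac PS\Big(1+\frac Q{2S}+\frac{Q^2}{3S^2}\Big)+O(P/n+P^4),\\
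F&=A+PB\Big(\frac1{2S}+\frac Q{3S^2}\Big)+O(P/n+P^4).
\end{aligned}\tag{A8}
$$

Expanding $1-e^{-wa}$ gives the conditional means

$$
\begin{aligned}
\bar P/S&=a-\hat\omega_1a^2/2+\hat\omega_2a^3/6+O(a^4),&\bar Q/S&=\hat\omega_1a-\hat\omega_2a^2/2+O(a^3),\\
\bar A/S&=-\hat\chi_1a^2/2+\hat\chi_2a^3/6+O(a^4),&\bar B/S&=\hat\chi_1a-\hat\chi_2a^2/2+O(a^3).
\end{aligned}
$$

Since $a\ge c/n$, Bernstein's inequality shows that each statistic deviates from its conditional mean by $\tilde O(\sqrt{a/n})$. In particular, $P=\tilde O(a)$, and the remainders in (A8) are $\tilde O(a/n)$.

Expand the polynomial expressions for $\tilde a$ and $F$ around the conditional means. Up to $O(a^{r+1})$, their values at the means are

| | $\tilde a$ | $F$ |
|---|---|---|
| $r=2$ | $a-\hat\omega_1a^2/2$ | $-S\hat\chi_1a^2/2$ |
| $r=3$ | $a-(\hat\omega_2-\hat\omega_1^2)a^3/12$ | $-S(\hat\chi_2-\hat\omega_1\hat\chi_1)a^3/12$ |

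These equal $a-\kappa a^r$ and $-s\chi a^r$, up to $\tilde O(a\rho)$. The second-order Taylor remainders are $\tilde O(a/n)$. The linear terms are

$$
\zeta_k=\frac1n\sum_i\{S^{-1}+O(a)\}\Delta M_{ik},\qquad \frac1n\sum_i\{x_i-\bar X+O(a)\}\Delta M_{ik},
$$

with $\mathcal F_k$-measurable coefficients. This proves (A5) and (A7).

Let $U$ be the sum over $k$ of the second linear terms. Summing conditional covariances gives $n\operatorname{Var}U=I+o(1)$. Revealed one individual at a time, $U$ has increments $O(1/n)$ and predictable variation $O(1/n)$. Freedman's inequality gives its moment bounds.

Since $\sum_ka_k^r=\tilde O(\alpha^{r-1})$, the score is $\tilde O(n^{-1/2})$. Each covariance matrix appearing in the Hessian equals $V(t_k)+\tilde O(\alpha+n^{-1/2})$. Hence

$$
-\nabla^2\ell(\beta)=\sum_kP_kV(t_k)+\tilde O(\alpha+n^{-1/2})=I+\tilde O(\alpha+n^{-1/2}),
$$

and (A2) yields (A4).

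If $d_k>0$, the function $\log\hat a_k(b)$ has a bounded Hessian, and its gradient at $\beta$ is $-\bar X+O(P)$. Taylor's formula gives (A6). If $d_k=0$, both sides of (A6) vanish. ∎

Define the size-biased jump measure and the velocity of a state by

$$
\nu=\sum_ka_k\,\delta_{(t_k,\,a_k/\alpha)},\qquad v=-\gamma_nI^{-1}\langle\nu,s\chi\xi^{r-1}\rangle,
$$

where $(t,\xi)$ are the two coordinates. Then (A4) reads

$$
\Delta=I^{-1}U+v/m+\tilde O(\rho).\tag{A9}
$$

For a function $\varphi(t,\xi)$, with primes denoting $\xi$-derivatives, put

$$
\mathcal L\varphi=\frac{\xi\varphi''+2\varphi'}{2s}-(\gamma_n\kappa\xi^{r-1}+\bar x^\top v)(\varphi+\xi\varphi').
$$

**Lemma A.3.** *Suppose that $\varphi$ and its first three $\xi$-derivatives are bounded by a fixed polynomial in $\xi$. For an admissible state,*

$$
\langle\nu^+-\nu,\varphi\rangle=m^{-1}\langle\nu,\mathcal L\varphi\rangle+M^\varphi+\tilde O(n^{-1/20}/m),
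$$

*where $M^\varphi$ is centered, polynomially bounded, and $\tilde O(n^{-1/2})$.*

*Proof.* Put $f_k(a)=a\varphi(t_k,a/\alpha)$. For $a=\tilde O(\alpha)$ and $j=1,2,3$, we have $f_k^{(j)}(a)=\tilde O(\alpha^{1-j})$. By (A5),

$$
\tilde a_k-a_k-\zeta_k=\tilde O(a_k/m)=\tilde O\big(m^{-1/2}\sqrt{a_k/n}\big).
$$

Expand $\sum_k\{f_k(\tilde a_k)-f_k(a_k)\}$ to second order. There are three errors:

- The Taylor remainder is $\tilde O\{\alpha^{-2}\sum_k(a_k/n)^{3/2}\}=\tilde O(m^{-3/2})$.
- Replacing $(\tilde a_k-a_k)^2$ by $\zeta_k^2$ costs $\tilde O(m^{-3/2})$.
- Replacing $\zeta_k^2$ by its conditional mean leaves a martingale of size $\tilde O\{(\alpha n)^{-1}(\sum_ka_k^2)^{1/2}\}=\tilde O(\sqrt\alpha/m)$.

By (A5) and (A7), this sum therefore equals

$$
\frac1m\Big\langle\nu,\frac{\xi\varphi''+2\varphi'}{2s}-\gamma_n\kappa\xi^{r-1}(\varphi+\xi\varphi')\Big\rangle+\sum_kf_k'(a_k)\zeta_k+\tilde O(n^{-1/20}/m).
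$$

Next, (A6) gives

$$
\sum_k\{f_k(a_k^+)-f_k(\tilde a_k)\}=-\sum_k\tilde a_kf_k'(\tilde a_k)\bar x(t_k)^\top\Delta+\tilde O(\rho).
$$

A first-order expansion of $af_k'(a)$, whose second derivative is $\tilde O(1/\alpha)$, shows that

$$
\sum_k\tilde a_kf_k'(\tilde a_k)\bar x(t_k)=\langle\nu,\bar x(\varphi+\xi\varphi')\rangle+\tilde O(n^{-1/2}+m^{-1}).
$$

Insert (A9) and add the two expansions. The claim follows with

$$
M^\varphi=\sum_kf_k'(a_k)\zeta_k-\langle\nu,\bar x(\varphi+\xi\varphi')\rangle^\top I^{-1}U.\qquad∎
$$

### A.4 The limit system

**Existence and uniqueness.** Regard $y=(\beta,\lambda,q)$ as a path in $\mathbb R^p\times C[0,\tau]^2$. Restrict it to a bounded set on which $\lambda,q\ge0$ and $\Lambda(\tau)$ is bounded away from zero. On this set, the right side of (5) and the coefficients in (6) are Lipschitz in $y$. Given an input path, define an output path $\hat y$ by integrating the right side of (5) and evaluating (7).

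Because $\kappa\ge0$, the Jacobian of the drift in (6) is bounded above by $C$ times the identity, and $\Gamma\ge-C$. Thus (6) has a unique solution with all moments finite, and $Z$ is bounded on bounded time intervals.

Couple two inputs through the same $W$, and let $\delta(u)$ be their distance. Itô's formula gives

$$
\frac d{du}\mathbb E|R_u-\tilde R_u|^2\le C\,\mathbb E|R_u-\tilde R_u|^2+C\delta(u)^2 .
$$

Also, $|Z_u-\tilde Z_u|\le C\int_0^u|\Gamma-\tilde\Gamma|$. The inequalities of Gronwall and Cauchy–Schwarz show that the squared distance between the outputs at time $u$ is at most $C\int_0^u\delta^2$. The same coupling for two values of $t$ proves continuity in $t$.

Hence $y\mapsto\hat y$ maps a small ball of paths into itself and is a contraction, provided the time interval is short. Apply the same argument to paths that extend an existing solution. This yields a unique maximal solution, which continues as long as $\beta,\lambda,q$ stay bounded and $\Lambda(u,\tau)$ stays away from zero.

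**Backward functions.** Let $\mathcal L(u)$ be $\mathcal L$ with $\gamma$, $\dot\beta(u)$, $\theta(u)$ and $\mu$ in place of $\gamma_n$, $v$, $\theta$ and $\mu_n$. By Itô's formula, it is the generator of $\xi_u$ with potential $-\Gamma$. For $j\in\{0,r-1\}$ and $u'\le u\le\bar u<u^*$, define

$$
\psi^{j}_{u',u}(t,\xi)=\mathbb E\big(\xi_u^{\,j}Z_u/Z_{u'}\mid\xi_{u'}=\xi\big).
$$

Thus $\psi^0_{0,u}(t,0)=\lambda(u,t)$ and $\psi^{r-1}_{0,u}(t,0)=q(u,t)$.

**Lemma A.4.** *Every $\xi$-derivative of $\psi^j_{u',u}$ has polynomial growth on $[0,\infty)$, uniformly in $t,u',u$. For some $J$, uniformly for $u'+1/m\le u$,*

$$
\psi^j_{u',u}-\psi^j_{u'+1/m,u}=m^{-1}\big\{\mathcal L(u')\psi^j_{u'+1/m,u}+o(1)(1+\xi^J)\big\}.\tag{A10}
$$

*Proof.* The noise in (6) is additive, so the solution is pathwise smooth in its starting point. The Jacobian bound makes its first derivative bounded. Each higher derivative solves a linear equation with the same Jacobian, and with a forcing term that is polynomial in $R$ and lower derivatives. Moments of $\sup|R|$ grow polynomially in the starting point. We may therefore differentiate under the expectation, and all derivatives have polynomial growth.

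By rotation invariance, the expectation is radial. Its restriction to a line through the origin is an even smooth function $H(y)=\psi(y^2)$. The identity

$$
\psi'(y^2)=\tfrac12\int_0^1H''(zy)\,dz
$$

again defines an even smooth function with polynomially growing derivatives. Iterating proves the first assertion, including at $\xi=0$.

For (A10), use the Markov property and apply Itô's formula to the fixed function $\psi^j_{u'+1/m,u}$ over $[u',u'+1/m]$. The coefficients are uniformly continuous. Over this interval, $\xi$ and $Z/Z_{u'}$ move by at most $m^{-1/2}$ times a polynomial in the starting value, in every $L^k$. The resulting integrand therefore differs in expectation from its initial value by $o(1)(1+\xi^J)$. ∎

### A.5 Convergence in Theorem 3.2

Choose $L$ so that $\theta(u)\in\Theta_{L/2}$ and $\int q\,d\Lambda^\circ\le L/2$ for $u\le\bar u$. Let $\sigma$ be the first $g$ at which $\theta_g$ is inadmissible or $\langle\nu_g,\xi^{r-1}\rangle>L$, truncated at $\lfloor m\bar u\rfloor$. Before $\sigma$, we have $|v_g|\le C$. Index the jumps by the original event times, and note that a jump that vanishes never returns.

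*Step 1: no large jumps.* Put

$$
\pi_{g,k}=\exp\Big\{-\sum_{g'<g}\bar x_{g'}(t_k)^\top\Delta_{g'}\Big\}.
$$

By (A9), for $g\le\sigma$ the exponent is bounded by $C+\tilde O(\sqrt{m/n}+m\rho)$. Thus, with probability tending to one, $|\log\pi_{g,k}|\le C_1$ for all $g\le\sigma$ and all $k$. On this event, (A5), (A6) and $\kappa\ge0$ give, for $g<\sigma$,

$$
\frac{a_{g+1,k}}{\pi_{g+1,k}}\le\frac{a_{g,k}}{\pi_{g,k}}+\frac{\zeta_{g,k}}{\pi_{g,k}}+\tilde O(\alpha\rho).
$$

Stop the martingale $\sum_g\zeta_{g,k}/\pi_{g,k}$ at $\sigma$, or earlier if $|\log\pi_{g,k}|>C_1$. Its individual-level increments are $O(1/n)$ and its predictable variation is at most $C\alpha^2\log^4n$. By Freedman's inequality, it exceeds $\alpha\log^3n$ with probability at most $2e^{-c\log^2n}$. A union bound over $k$ gives, with probability tending to one,

$$
\max_{g\le\sigma}\max_ka_{g,k}\le C\alpha\log^3n.\tag{A11}
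$$

*Step 2: moments.* Before $\sigma$, $\mathcal L_g\xi^J\le C_J(1+\xi^J)$ for every integer $J\ge0$. Sum Lemma A.3 over generations. The martingale sum is $\tilde O(\sqrt{m/n})$ and the remainders sum to $\tilde O(n^{-1/20})$. Gronwall's inequality gives, with probability tending to one,

$$
\max_{g\le\sigma}\langle\nu_g,1+\xi^J\rangle\le C_J.\tag{A12}
$$

*Step 3: comparison.* For $g<\sigma$, put

$$
\varepsilon_g=|\beta_g-\beta(g/m)|+\|\Lambda_g-\Lambda(g/m,\cdot)\|_\infty+|v_g-\dot\beta(g/m)|.
$$

Fix a terminal generation $g$. Consider the test functions $f(t)\xi^j$ of two kinds:

- $j=0$ and $f$ is the indicator of an interval $[0,t]$;
- $j=r-1$ and $f$ is either $1$ or a component of $s\chi$ evaluated at $\theta(g/m)$.

Set $\psi_i=f\psi^j_{i/m,g/m}$. On $\{g\le\sigma\}$, telescoping and using Lemma A.3, (A10) and (A12) gives

$$
\begin{aligned}
\langle\nu_g,f\xi^j\rangle-\langle\nu_0,\psi_0\rangle
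&=\sum_{i<g}\big\{\langle\nu_{i+1}-\nu_i,\psi_{i+1}\rangle+\langle\nu_i,\psi_{i+1}-\psi_i\rangle\big\}\\
&=\frac1m\sum_{i<g}\big\langle\nu_i,\{\mathcal L_i-\mathcal L(i/m)\}\psi_{i+1}\big\rangle+o_p(1).
\end{aligned}
$$

The error is uniform in $g$ and $f$. Indeed, given the original data, these test functions have only polynomially many restrictions to the original event times.

By A.1, the coefficients of the two operators differ by at most $C\varepsilon_i+o_p(1)$, uniformly in $i$. The measure $\nu_0$ is supported on $\xi\le C/m$, and its time marginal $\Lambda_0$ converges uniformly to $\Lambda^\circ$. Since $\lambda$, $q$ and $s\chi$ are jointly continuous in $(u,t)$,

$$
\langle\nu_0,\psi_0\rangle=\int f\,\psi^j_{0,g/m}(\cdot,0)\,d\Lambda^\circ+o_p(1)
$$

uniformly. Combining these facts with (A12), we obtain

$$
\Big|\langle\nu_g,f\xi^j\rangle-\int f\,\psi^j_{0,g/m}(\cdot,0)\,d\Lambda^\circ\Big|\le\frac Cm\sum_{i<g}\varepsilon_i+o_p(1),\qquad g\le\sigma.\tag{A13}
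$$

Summing (A9) gives the same bound for $|\beta_g-\beta(g/m)|$.

*Step 4: conclusion.* The indicator test functions give this bound for $\|\Lambda_g-\Lambda(g/m,\cdot)\|_\infty$. The test functions $s\chi\xi^{r-1}$, together with the Lipschitz properties in A.1, then give it for $|v_g-\dot\beta(g/m)|$ when $g<\sigma$. By Gronwall's inequality, $\max_{g<\sigma}\varepsilon_g\to_p0$.

The right side of (A13) therefore vanishes uniformly, including at $g=\sigma$. By (A3), (A11) and the choice of $L$, neither stopping condition holds at $\sigma$, with probability tending to one. Hence $\sigma=\lfloor m\bar u\rfloor$ with probability tending to one, and the theorem follows. ∎

### A.6 Theorems 3.1 and 3.3 for the chains with ties

First let $n^{1/10}\le m=o(n^{1-1/r})$, so that $\gamma=0$. The limit system has $\beta\equiv\beta^\circ$, $\lambda\equiv1$ and $\xi_u=|W_u|^2/(4s^\circ)$. Since $\mathbb E|W_u|^2=4u$ and $\mathbb E|W_u|^4=24u^2$,

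$$
q(u,t)=\frac r2\Big(\frac u{s^\circ(t)}\Big)^{r-1}.
$$

By A.5, the states are uniformly consistent, and (A13) gives

$$
\frac1m\sum_{g<m}v_g=-\gamma_n\Big\{\tfrac12(I^\circ)^{-1}\int_0^\tau\chi^\circ(s^\circ)^{2-r}d\Lambda^\circ+o_p(1)\Big\}.
$$

For $r=3$, the leading term in braces is $\mathfrak b_3$. For $r=2$, the derivative of $\bar x^\circ$ with respect to $\Lambda^\circ$ is $-\operatorname{Cov}_t(x,w)=-2\chi^\circ$, so the leading term is $\mathfrak b_2$. The inequality $\beta^{\circ\top}I^\circ\mathfrak b_r>0$ follows from (A1).

Now sum (A9). As in A.2, the martingale central limit theorem gives

$$
\sqrt{n/m}\sum_{g<m}I_g^{-1}U_g\Rightarrow N\big(0,(I^\circ)^{-1}\big).
$$

The initial error $\beta_0-\beta^\circ$ is negligible because $m\to\infty$. The total remainder is $\tilde O(m/n+m^2n^{-3/2})$, and $m/n\le Cn^{-1/6}\sqrt{m/n}$. The term $m^2n^{-3/2}$ is at most $n^{-1/10}\sqrt{m/n}$ if $m\le n^{3/5}$. Otherwise $r=3$, and it is at most $n^{-1/10}\gamma_n$. This proves (3).

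If $m<n^{1/10}$, apply A.5 at the scale $n^{1/10}$. The states are uniformly consistent and all jumps are at most $n^{-9/10}\log^4n$, with probability tending to one. By (A4), the total drift and remainder are $O_p(mn^{-4/5})=o_p(\sqrt{m/n})$. Since $\gamma_n=o(\sqrt{m/n})$, (3) holds again. General sequences follow by passing to subsequences.

The uniform consistency just obtained is the sufficiency part of Theorem 3.3. For necessity, use Theorem 3.2 at the scale $n^{1-1/r}$, where $\gamma=1$. For small $u>0$, we have $q(u,t)>0$ and $\beta(u)\ne0$. By (5) and (A1),

$$
\beta^\top I\dot\beta=-\int s\,\beta^\top\chi\,q\,d\Lambda^\circ<0 .
$$

Thus $\beta(\cdot)$ is not constant on any interval $[0,u_0]$ with $u_0>0$. Consistency fails along every subsequence on which $m\ge u_0n^{1-1/r}$. ∎

### A.7 Proof of Theorem 3.4

Put $\bar q(u)=\int q\,d\Lambda^\circ/\Lambda(u,\tau)$. Since $\kappa\ge0$,

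$$
Z_u\le\exp\Big(K\int_0^u|\dot\beta|\Big).\tag{A14}
$$

*Step 1: contraction.* We show that $\lambda$ is bounded on $[0,u^*)$ and that

$$
\frac d{du}|\beta|\le-c\bar q|\beta|,\qquad|\dot\beta|\le C\bar q|\beta|.\tag{A15}
$$

If $\beta^\circ=0$, then $\beta\equiv0$ and both claims are immediate. Assume $\beta^\circ\ne0$.

Under (C3), write $\eta=x^\top\beta^\circ$ and $\mathbb E(x\mid\eta)=x_0+e\eta$. When $\beta=z\beta^\circ$, the measure defining $E_t$ reweights $\mu$ by a function of $\eta$. Hence

$$
V\beta^\circ=e\operatorname{Var}_t\eta,\qquad\chi=e\operatorname{Cov}_t(\eta,h_t).
$$

The right side of (5) is then parallel to $\beta^\circ$, so the iteration in A.4 preserves this line. Thus $\beta(u)=z(u)\beta^\circ$, with

$$
\dot z=-\frac{\int s\operatorname{Cov}_t(\eta,h_t)\,q\,d\Lambda^\circ}{\int s\operatorname{Var}_t(\eta)\,\lambda\,d\Lambda^\circ}.
$$

By (A1), $\dot z$ has the sign opposite to $z$ and is locally $O(|z|)$. So $z$ decreases within $(0,1]$, and $\int|\dot\beta|\le|\beta^\circ|$. By (A14), $\lambda$ is bounded. Consequently $s\asymp1$, $\operatorname{Var}_t\eta\asymp1$ and $\operatorname{Cov}_t(\eta,h_t)\asymp z$ uniformly, which gives (A15).

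Under (C4), let $V_\mu$ be the covariance matrix of $\mu$. As long as $|\beta|\le2\delta$ and $\lambda\le2$,

$$
V=V_\mu+O(\delta),\qquad\chi=c_rV_\mu\beta+O(\delta|\beta|),
$$

with $c_2=1/2$ and $c_3=1/12$. Therefore

$$
\dot\beta=-c_r\frac{\int sq\,d\Lambda^\circ}{\int s\lambda\,d\Lambda^\circ}\{\beta+O(\delta|\beta|)\}.
$$

For small $\delta$, this gives (A15) with constants independent of $\delta$. It follows that $|\beta|\le\delta$, $\int|\dot\beta|\le C\delta$ and $\lambda\le e^{CK\delta}<2$. By continuity, these bounds persist on $[0,u^*)$.

*Step 2: global existence.* By (A15), $\int|\dot\beta|\le C|\beta^\circ|$, so $Z$ is bounded. Itô's formula gives

$$
\frac d{du}\mathbb E\xi_u^J\le C_J\mathbb E\xi_u^{J-1}+JK|\dot\beta|\,\mathbb E\xi_u^J .
$$

Hence all moments of $\xi_u$, and with them $q$, stay bounded on bounded intervals. By Jensen's inequality, $\lambda\ge\exp(-\mathbb E\int_0^u\Gamma)$ stays away from zero there. The continuation criterion in A.4 gives $u^*=\infty$.

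*Step 3: persistence of ties.* Write

$$
\langle\varphi\rangle=\frac1{\Lambda(u,\tau)}\int\mathbb E\{Z_u\varphi(t,\xi_u)\}\,d\Lambda^\circ(t).
$$

Then $\langle\xi^{r-1}\rangle=\bar q$, and $\langle|\Gamma|\rangle\le C\bar q$ by (A15). Moreover,

$$
\frac d{du}\log\Lambda(u,\tau)=-\langle\Gamma\rangle.\tag{A16}
$$

Take $\varphi=\xi/(1+\xi)$. It satisfies $0\le(\xi\varphi)'\le1$ and $(\xi\varphi)''=2(1+\xi)^{-3}$. Since $(1+\xi)^{-3}\ge(1-\xi^{r-1})/8$,

$$
\frac d{du}\langle\varphi\rangle=\big\langle s^{-1}(1+\xi)^{-3}\big\rangle-\langle\Gamma(\xi\varphi)'\rangle+\langle\varphi\rangle\langle\Gamma\rangle\ge c-C\bar q .
$$

As $0\le\langle\varphi\rangle\le1$, integration gives $\int_0^u\bar q\ge cu-C$. By (A15), $|\beta(u)|\le Ce^{-cu}$.

*Step 4: the baseline hazard.* For $r=2$, (A1) and (A16) give

$$
\frac d{du}\log\Lambda(u,\tau)\le-c\bar q+K|\dot\beta|,
$$

so $\Lambda(u,\tau)\le Ce^{-cu}$. For $r=3$, they give

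$$
\Big|\frac d{du}\log\Lambda(u,\tau)\Big|\le C|\beta|^2\bar q+K|\dot\beta|\le-C\frac d{du}|\beta| .
$$

The right side is integrable on $[0,\infty)$, so $\log\Lambda(u,\tau)$ has a finite limit. ∎
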